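# A SINGLE KINK CAN TRAP PATTERN SEARCHES OF FINITE REACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audet and Dennis proved that the limit of a refining subsequence of a generalized pattern search (GPS) is stationary if the objective is strictly differentiable there. A convex function is strictly differentiable almost everywhere, so one might expect most runs to satisfy this hypothesis. We show that they need not, even when it fails at only one point. We work in dimension $n\ge2$ with methods of *finite reach*, whose trial points lie within a fixed number of mesh steps of the incumbent. Every GPS with an empty search step is of this kind. For each such method and each bounded set of starting points, we construct a strongly convex function, real analytic except at one nonoptimal point, on which every run from that set converges to that point. We also construct one convex function, smooth outside a countable set, on which methods of finite reach that use only the rankings within each iteration fail from almost every starting point, for almost every generating matrix. Finally, we determine the weakest pointwise hypothesis on a Lipschitz objective, among those preserved by adding linear functions, that guarantees Clarke stationarity for the whole GPS class.

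**Key words.** pattern search, nonsmooth optimization, convex counterexample, strict differentiability, nonconvergence

**AMS subject classifications.** 90C56, 90C25, 65K05

## 1. Introduction.

Torczon [12] introduced the generalized pattern search (GPS) class and proved its convergence on continuously differentiable functions. Audet and Dennis [4] made the analysis local. They showed that a bounded run always has a *refined point*, that is, a limit of mesh local optimizers on meshes whose size tends to zero. If the objective is strictly differentiable at that point, its gradient vanishes there, however badly it behaves elsewhere. This paper studies how far that theorem can be improved for the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad n\ge 2. \tag{1.1}$$

The hypothesis concerns a point that the algorithm selects, and so the theorem is useful only if the algorithm tends to select smooth points. The convex counterexample in [4, section 3.4] starts on a line of kinks (points of nondifferentiability), and its failure is attributed to an unlucky combination of starting point and directions. One might hope that a random start, random directions, or a sufficiently small set of kinks would make the hypothesis unnecessary.

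We show that all three together do not. Write $x=(\xi,y)\in\mathbb R\times\mathbb R^{n-1}$, let $u=(1,0)$, and consider

$$f_M(x)=\sqrt{\xi^2+M^2\|y\|^2}+\|x+u\|^2. \tag{1.2}$$

This function is strongly convex, and it is real analytic except at the origin. It has $f_M(0)=1$, and its minimum is $f_M(-u/2)=3/4$. Suppose that the trial points stay within a fixed number of mesh steps of the incumbent, a property that we call *finite reach*. For almost every generating matrix and all large $M$, there is an open set of starting points from which *every* run converges to the origin (Theorem 3.7). The initial mesh size, the poll order, the choice among improving points, and the use of coarsening make no difference. After an affine change of variables, the same holds for every generating matrix and any prescribed bounded set of starting points.

With a convergent sequence of kinks, failure becomes almost certain. Theorem 3.11 gives one convex function, strictly differentiable at its minimizer, for which the successful starting points form a null set. It applies, for almost every generating matrix, to all methods of finite reach that are guided only by the rankings of function values within each iteration. In contrast, [4, Example 3.10] is a convex function of one variable with the same pattern of kinks on which every GPS succeeds.

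We also settle the pointwise question. Strict differentiability can be weakened to a one-sided condition on second differences. For Lipschitz objectives and unrestricted search steps, no weaker local hypothesis that is preserved by adding linear functions will do (Theorem 3.1).

Several earlier examples are related to ours. Audet [1] showed, with specified instances of the algorithm, that a GPS limit need not be Clarke stationary. Kolda, Lewis, and Torczon [9] discuss the failure of coordinate search on a convex function adapted from Dennis and Woods, which has a whole line of kinks. The counterexample of [2] concerns discontinuous functions. Huang and Zhang [8] prove nonconvergence on convex functions for randomized polls that too often contain no descent direction. In (1.2), by contrast, every poll set contains a descent direction at its incumbent. Methods with dense directions [5] or a covering step [3] have stronger guarantees and do not have finite reach. To our knowledge, neither attraction to an isolated kink of a convex function nor almost sure failure caused by countably many kinks has been proved for GPS.

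The geometric idea of iterates that remain in a cone and converge to its apex goes back to Wolfe's example [13] for steepest descent with exact line searches. There the iterates can be computed in closed form. Here we must control all sequences of improving steps, of all sizes, including those that wind around the axis of the cone. We do this by showing that a generic round cylinder contains very few mesh points and has very few tangent mesh directions at them.

Section 2 describes the algorithms. Section 3 treats the pointwise hypothesis, develops the mesh geometry, and proves the two nonconvergence theorems. Section 4 contains concluding remarks.

## 2. GPS algorithms of finite reach.

Norms are Euclidean unless indicated. Fix a nonsingular generating matrix $G$, a finite positive spanning set $D\subset G\mathbb Z^n$, a rational number $\tau>1$, and integers $w^-\le-1$ and $w^+\ge0$.

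**A GPS run.** Choose $x_0$ and $\Delta_0>0$. For $k=0,1,\dots$, do the following.

- *SEARCH and POLL.* Optionally test finitely many points of the mesh $\{x_k+\Delta_kDz: z\in\mathbb Z_+^{|D|}\}$. Unless a value below $f(x_k)$ is found first, test all the points $x_k+\Delta_kd$, $d\in D_k$, for some positive spanning set $D_k\subseteq D$.
- *Update.* If a tested point has value below $f(x_k)$, let $x_{k+1}$ be any such point and choose an integer $w_k\in[0,w^+]$. Otherwise $x_k$ is a *mesh local optimizer*; let $x_{k+1}=x_k$ and choose an integer $w_k\in[w^-,-1]$. Set $\Delta_{k+1}=\tau^{w_k}\Delta_k$.

A *refining subsequence* is a subsequence of mesh local optimizers along which $\Delta_k\to0$. Its limit, when it exists, is a *refined point*. We use the following result.

**Theorem 2.1** ([4, Theorems 3.6 and 3.9]). *Every GPS run with bounded iterates has a refined point. If $f$ is strictly differentiable at a refined point $\hat x$, then $\nabla f(\hat x)=0$.*

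**Definition 2.2.** A method has *reach* $R$ if all its trial points belong to $x_k+\Delta_kS$, where
$$S=\{Gz: z\in\mathbb Z^n,\ 0<\|z\|_\infty\le R\}.$$
The *ranking* at iteration $k$ is the ordering of $S\cup\{0\}$, with ties, by the values $f(x_k+\Delta_ks)$. The method is *ordinal* if $(x_{k+1}-x_k)/\Delta_k$ and $w_k$ are functions of the rankings at iterations $0,\dots,k$.

Every method with an empty SEARCH has finite reach. Complete polling is ordinal when used with the usual mesh updates, and so is opportunistic polling in a fixed, cyclic, or last-success-first order. Ordinality is needed only in section 3.4.

Put $\Sigma=\{\tau^rs:r\in\mathbb Z,\ s\in S\}$. A *descent path* for a function $F$ is a sequence along which $F$ is nonincreasing and whose steps all lie in $\lambda\Sigma$, for one $\lambda>0$. The distinct iterates of a run of reach $R$ form a descent path with $\lambda=\Delta_0$.

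An invertible change of variables $x\mapsto H(x-p)$ turns a method with generating matrix $G$ into one with generating matrix $HG$. It preserves reach and ordinality.

## 3. Nonconvergence analysis.

The main result is Theorem 3.7. Section 3.1 is independent of the rest and explains why the pointwise theory cannot be improved for convex functions.

### 3.1. The exact smoothness requirement.

Let $f$ be Lipschitz near $\hat x$. We write $\partial f(\hat x)$ for the Clarke generalized gradient [7]. It contains the limiting subdifferential $\partial_Lf(\hat x)$, which consists of the limits of Fréchet subgradients at points tending to $\hat x$ [11]. Consider the following one-sided form of Zygmund's smoothness condition [14]:

$$\limsup_{x\to\hat x,\ h\to0}\frac{f(x+h)+f(x-h)-2f(x)}{\|h\|}\le0. \tag{3.1}$$

It holds under strict differentiability, and also for the minimum of finitely many $C^1$ functions. Adding a linear function to $f$ does not affect it.

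**Theorem 3.1.** *Let $n\ge2$ and let $f$ be Lipschitz near $\hat x$.*

(a) *If (3.1) holds and $\hat x$ is a refined point of a GPS run on $f$, then $0\in\partial_Lf(\hat x)$.*

(b) *If (3.1) fails, there are a vector $v$ and a Lipschitz function $F$ on $\mathbb R^n$, equal to $f(x)+v^Tx$ near $\hat x$, such that $0\notin\partial F(\hat x)$ and $\hat x$ is a refined point of a bounded GPS run on $F$. This run uses SEARCH steps of unrestricted reach.*

*Proof.* (a) Pass to a subsequence of the refining subsequence on which $D_k=\hat D$ is constant and on which, by the Arzelà–Ascoli theorem,
$$\varphi_k(z)=\frac{f(x_k+\Delta_kz)-f(x_k)}{\Delta_k}$$
converges locally uniformly to a function $\varphi$. By (3.1), $\varphi$ is midpoint concave, hence concave. It vanishes at $0$ and is nonnegative on $\hat D$. It is therefore nonnegative on a closed ball about $0$ contained in $\operatorname{conv}\hat D$. Minimizers $z_k$ of $\varphi_k(z)+\|z\|^2$ over this ball tend to $0$. For large $k$, the vector $-2z_k$ is thus a Fréchet subgradient of $f$ at $x_k+\Delta_kz_k$, and (a) follows.

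(b) We may assume that $\hat x=0$, that $f(0)=0$, and that $f$ is $L$-Lipschitz on a closed ball $B$ about $0$ of radius at most $1/2$. There are $\kappa>0$, $z_j\to0$, and nonzero $h_j\to0$ for which the second difference at $z_j$ with increment $h_j$ is at least $4\kappa\|h_j\|$. Choose powers $t_j$ of $2$ with $t_j\le\|h_j\|<2t_j$.

Fix a small $\eta>0$ and move each $z_j$ by at most $\eta t_j$ so that $\|z_j\|\ge\eta t_j$. Along a subsequence, $z_j/\|z_j\|\to\omega$ and $h_j/t_j$ converges. Choose a rational vector $h$, close to the latter limit and not parallel to $\omega$. By the Lipschitz property, these choices can be made so that, for large $j$,
$$f(z_j+t_jh)+f(z_j-t_jh)-2f(z_j)\ge3\kappa t_j.$$
We may also assume that $(f(z_j+t_jh)-f(z_j-t_jh))/(2t_j)$ has a limit $a$. Choose $v$ with $v^Th=-a$ and $v^T\omega=L+2$, and set $F(x)=f(x)+v^Tx$ on $B$. Since $\|v\|>L$, we have $0\notin\partial F(0)$. For large $j$,
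$$F(z_j\pm t_jh)-F(z_j)\ge\kappa t_j,\qquad F(z_j)\ge\|z_j\|\ge\eta t_j. \tag{3.2}$$

Take a large integer $m$ with $mh\in\mathbb Z^n$. Let $\tau=2$, $G=I/m$, and
$$D_k=D=\{h,-h\}\cup\{h\pm e_i/m:1\le i\le n\}.$$
The nonnegative integer combinations of $D$ form $\mathbb Z^n/m$. Let $z_j'$ be a point of $t_j\mathbb Z^n/m$ nearest to $z_j$. If $m$ is large enough, (3.2) shows that, for all large $j$, the point $z_j'$ is a mesh local optimizer for mesh size $t_j$ and $\nu_j=F(z_j')$ is positive.

Pass to a subsequence and renumber so that $\nu_j$ and $t_j$ decrease strictly, $\nu_j\le4^{-j}$, and $t_j\max\{1,\max_{d\in D}\|d\|\}\le4^{-j-1}$. On the closed ball with center $b_j=(1+4^{-j})e_1$ and radius $4^{-j-1}$, set $F=(\nu_j+\nu_{j+1})/2$. For $i<j$, the $i$th and $j$th balls are at least $4^{-i-1}$ apart, and their values differ by at most $4^{-i}$. All of them are at least $1/2$ away from $B$. Thus $F$ is Lipschitz where it is defined, and it has a Lipschitz extension to $\mathbb R^n$ [10].

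Start at $z_1'$ with $\Delta_0=t_1$, halve the mesh size after each failure, and never coarsen. After the poll fails at $z_j'$ with mesh size $t_j$, let the SEARCH move to the mesh point $b_j$. Poll there until the mesh size is $t_{j+1}$; these polls all fail. Then let the SEARCH move to $z_{j+1}'$. The run is bounded, and the points $z_j'$ form a refining subsequence converging to $0$. ∎

Consequently, if a local hypothesis on Lipschitz functions is preserved by adding linear functions and guarantees Clarke stationarity of refined points, then it implies (3.1). For convex $f$, condition (3.1) gives $f'(\hat x;h)+f'(\hat x;-h)\le0$ for all $h$, which is differentiability at $\hat x$. For convex functions, then, the only remaining hope is that typical runs avoid the kinks.

### 3.2. Mesh points on a cylinder.

From now on $x=(\xi,y)$ and $Px=y$. Iterates are written $x_k=(\xi_k,y_k)$. Let $g_1,\dots,g_n$ be the columns of $G$.

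**Definition 3.2.** The matrix $G$ is *nonresonant* if each of the following two families is linearly independent over $\mathbb Q$:

- the numbers $\langle Pg_i,Pg_j\rangle$, $i\le j$;
- the components of $G^{-1}u$.

Any rational relation in either family is a nontrivial polynomial equation in the entries of $G$ with rational coefficients. Hence every matrix with algebraically independent entries is nonresonant, and so almost every matrix is.

In this subsection $G$ is nonresonant. Put $\Lambda=G\mathbb Q^n$, so that $\Sigma\subset\Lambda$. Call a subspace *rational* if it is spanned by vectors of $\Lambda$. By the second condition, $u$ lies in no proper rational subspace, so $P$ is injective on every such subspace. In particular $P$ is injective on $\Lambda$, and
$$\beta=\max_{s\in S}\|s\|/\|Ps\|$$
satisfies $1\le\beta<\infty$.

**Lemma 3.3.** *For $\bar y\in\mathbb R^{n-1}$, let*
$$E=\{\gamma\in\Lambda:\|\bar y+P\gamma\|=\|\bar y\|\},\qquad T_\gamma=\{d\in\Lambda:\langle\bar y+P\gamma,Pd\rangle=0\}\quad(\gamma\in E).$$
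*No nonzero element of $E$ lies in the span of the other elements of $E$ and all the sets $T_\gamma$. In particular, $E$ has at most $n+1$ elements.*

*Proof.* Use coordinates in the basis $g_1,\dots,g_n$, so that $\Lambda=\mathbb Q^n$. Let $Q_{ij}=\langle Pg_i,Pg_j\rangle$, and let $\ell$ be the linear function $-2\langle\bar y,P\,\cdot\,\rangle$. Consider the pairs
$$(w,A)=(\gamma,\gamma\gamma^T)\quad\text{and}\quad(w,A)=(d,\gamma d^T+d\gamma^T),\qquad\gamma\in E,\ d\in T_\gamma.$$
By the definitions of $E$ and $T_\gamma$, each pair satisfies $\ell(w)=\operatorname{tr}(QA)$.

A rational relation $\sum\lambda_iw_i=0$ therefore gives $\operatorname{tr}(Q\sum\lambda_iA_i)=0$. The matrix $\sum\lambda_iA_i$ is rational and symmetric, so it is zero by nonresonance. Hence there is a linear map $\mathcal A$ from $\mathbb R^n$ to symmetric matrices with $\mathcal A(w)=A$ for every pair.

Call two polynomials equivalent if, at each $\gamma\in E$, they have the same value and the same derivatives along $T_\gamma$. This relation respects sums and products. The product of the $i$th and $j$th coordinates is equivalent to the linear function $\mathcal A(\cdot)_{ij}$. By induction on the degree, every polynomial vanishing at $0$ is equivalent to a linear function.

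Let $\gamma_0\in E$ be nonzero, and let $E'\subseteq E$ be a finite set containing $0$ and $\gamma_0$. Choose a polynomial $\chi$ equal to $1$ at $\gamma_0$ and to $0$ on the rest of $E'$. Then $3\chi^2-2\chi^3$ has the same values on $E'$ and has zero gradient there. An equivalent linear function equals $1$ at $\gamma_0$ and vanishes on $E'\setminus\{\gamma_0\}$ and on each $T_\gamma$, $\gamma\in E'$. Since $E'$ was arbitrary, the lemma follows. ∎

We need a stable version of this fact for steps that only nearly preserve $\|y\|$. A step from $x$ to $x+s$, with $s\in\Sigma$, is *$\alpha$-level* if

$$\big|\,\|P(x+s)\|^2-\|Px\|^2\,\big|\le\alpha\|Ps\|. \tag{3.3}$$

For a rational subspace $W$, an *$(\alpha,W)$-chain* is a finite sequence whose steps can be divided into two classes: $\alpha$-level steps belonging to $\Sigma\cap W$, and arbitrary *exceptional* steps of total length at most $\alpha$. Each step of a chain changes $\|Px\|$ by at most $\alpha$. For level steps, this follows from (3.3) and $\|Ps\|\le\|P(x+s)\|+\|Px\|$.

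The next proof is an induction on the span of the steps, in the spirit of the perceptron boundedness theorem [6].

**Lemma 3.4.** *Let $W$ be a rational subspace. Consider $(\alpha_j,W)$-chains, with $\alpha_j\to0$, whose first points converge to $z\in W$.*

(a) *If $Pz\ne0$, the largest distance from a point of the $j$th chain to $z+E$ tends to zero, where $E$ is defined by $\bar y=Pz$.*

(b) *If $z=0$ and $W\ne\mathbb R^n$, the largest norm of a point of the $j$th chain tends to zero.*

*Proof.* Both statements are trivial for $W=\{0\}$. Assume that they hold in dimensions below $\dim W$.

(a) Let $W'$ be the span of the sets $T_\gamma\cap W$, $\gamma\in E\cap W$. We claim that $W'\neq W$. If $E\cap W$ has a nonzero element, that element is outside $W'$ by Lemma 3.3. Otherwise every $d\in W'$ satisfies $\langle Pz,Pd\rangle=0$, and so $z\notin W'$.

For $\gamma\in E\cap W$ and $s\in\Sigma\cap W$, put
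$$m(\gamma,s)=2\Big\langle\bar y+P\gamma,\frac{Ps}{\|Ps\|}\Big\rangle+\|Ps\|.$$
This number is zero exactly when $\gamma+s\in E$. If $s\notin T_\gamma$, then $m(\gamma,\tau^rs)=a+\tau^r\|Ps\|$ with $a\ne0$, and these numbers do not accumulate at zero as $r$ ranges over $\mathbb Z$. Since $E$ and $S$ are finite, there is $\theta>0$ such that

$$|m(\gamma,s)|<\theta\quad\Longrightarrow\quad s\in T_\gamma\ \text{ or }\ \gamma+s\in E. \tag{3.4}$$

Take a chain with $\alpha_j<\theta/2$. We write its points as $x_k=z+\gamma_k+e_k$ with $\gamma_k\in E\cap W$, beginning with $\gamma_0=0$ and continuing as long as $\|e_k\|\le\theta/4$. An exceptional step is added to $e_k$. For a level step $s$, inequality (3.3) reads
$$\Big|m(\gamma_k,s)+2\Big\langle Pe_k,\frac{Ps}{\|Ps\|}\Big\rangle\Big|\le\alpha_j,$$
so (3.4) applies. If $\gamma_k+s\in E$, add $s$ to $\gamma_k$. Otherwise $s\in T_{\gamma_k}\cap W\subset W'$, and we add $s$ to $e_k$. In that case $m(\gamma_k,s)=\|Ps\|$, and the last display says that the step from $e_k$ to $e_k+s$ is itself $\alpha_j$-level.

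Thus the points $e_k$, up to and including the first one of norm greater than $\theta/4$ if there is one, form an $(\alpha_j,W')$-chain. Its first point tends to $0$. By (b) for $W'$, its largest norm tends to zero. For large $j$ the decomposition therefore covers the whole chain, and (a) follows.

(b) The chains stay within $o(1)$ of $W$, and $P$ is injective on $W$. If (b) failed, there would be $r>0$ such that infinitely many chains contain a point with $\|Px\|\ge2r$. In each of them, take the first point with $\|Px\|\ge r$. Since $\|Px\|$ changes by at most $\alpha_j$ per step, a subsequence of these points converges to some $z'\in W$ with $\|Pz'\|=r$. By (a), $\|Px\|$ tends to $r$ uniformly on the remaining parts of the chains. This is a contradiction. ∎

Call a function $F$ *$\epsilon$-radial* on a set $X$ if, for all $x,x'\in X$, there is $a\in[1/4,2]$ with

$$\big|F(x')-F(x)-a(\|y'\|-\|y\|)\big|\le\epsilon\|x'-x\|. \tag{3.5}$$

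Descent on such a function cannot travel far without halving the distance to the axis.

**Proposition 3.5.** *There are $C>0$ and $\epsilon_0\in(0,1/(8\beta)]$, depending only on $S$ and $\tau$, with the following property. Suppose that $F$ is $\epsilon_0$-radial on the points of a descent path and that $\|y_k\|\ge\|y_0\|/2>0$ for all $k$. Then $\|x_k-x_0\|\le C\|y_0\|$ for all $k$.*

*Proof.* Rescaling $x$ and $F$ by the same factor, we may assume that the steps lie in $\Sigma$ and that $1\le\|y_0\|<\tau$. Put $b=\tau+1$.

There are $\alpha,C_0>0$ such that every $(\alpha,\mathbb R^n)$-chain starting in $\{1/2\le\|y\|\le b\}$ stays within $C_0$ of its first point. Otherwise we could take such chains with $\alpha_j\to0$ and displacements tending to infinity. After translating them along $u$ and passing to a subsequence, their first points would converge. This contradicts Lemma 3.4(a), because $E$ is finite.

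Set
$$\sigma=\frac{\alpha}{16b\beta},\qquad N=1+\frac{3b}{\alpha\sigma},\qquad C=N(C_0+4\beta b),\qquad\epsilon_0=\min\Big\{\frac1{8\beta},\sigma,\frac1{4C}\Big\}.$$
Suppose that some point is farther than $C$ from $x_0$, and let $x_l$ be the first. For $k<l$, (3.5) and $F(x_k)\le F(x_0)$ give
$$\tfrac12\le\|y_k\|\le\|y_0\|+4\epsilon_0C\le b,\qquad 0\le F(x_0)-F(x_k)\le3b.$$
Write $s_k=x_{k+1}-x_k$. Again by (3.5), $\|y_{k+1}\|\le\|y_k\|+4\epsilon_0\|s_k\|$. Hence $\|s_k\|\le\beta(2\|y_k\|+4\epsilon_0\|s_k\|)$, and so $\|s_k\|\le4\beta b$ for $k<l$.

Divide $x_0,\dots,x_{l-1}$ into at most $N$ consecutive blocks, on each of which $F$ decreases by at most $\alpha\sigma$. Within a block, the steps that decrease $F$ by more than $\sigma\|s_k\|$ have total length at most $\alpha$. By (3.5), each other step in the block satisfies
$$\big|\,\|y_{k+1}\|^2-\|y_k\|^2\,\big|\le2b\cdot4(\sigma+\epsilon_0)\|s_k\|\le\alpha\|Ps_k\|.$$
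Each block is therefore an $(\alpha,\mathbb R^n)$-chain. Adding the displacements of the blocks and the steps that leave them gives $\|x_l-x_0\|\le N(C_0+4\beta b)=C$, a contradiction. ∎

### 3.3. Main nonconvergence result.

We now let the objective be rounded inside a thin cone about the axis. A descent path may leave the cone, but it cannot get past the apex.

**Proposition 3.6.** *Let $G$ be nonresonant. There are $0<\epsilon\le c<1$, depending only on $S$ and $\tau$, with the following property. Let $I$ be an interval, let $0\in U\subseteq I\times\mathbb R^{n-1}$, and suppose that $F(x)=\Phi(\xi,\|y\|)+\Psi(x)$ on $U$, where*

- *$\Psi$ is $(\epsilon/2)$-Lipschitz on $U$;*
- *$\Phi(\xi,r)$ is continuous on $I\times[0,\infty)$ and $(\epsilon/2)$-Lipschitz in $\xi$;*
- *$1/4\le\partial\Phi/\partial r\le2$ whenever $\xi\ge0$ and $r>c\xi$.*

*Then every descent path for $F$ that lies in $U$ and starts in the cone*
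$$K=\{(\xi,y):\|y\|<c\xi\}$$
*remains in the half-space $\xi>0$.*

*Proof.* Take $c=1/(6000\beta^2(C+1))$ and $\epsilon=\min\{c,\epsilon_0\}$.

The function $F$ is $\epsilon$-radial on $X=\{x\in U:\xi>0\}\setminus K$. To see this for two points with $r=\|y\|\le r'=\|y'\|$, pass from $(\xi,r)$ to $(\xi,r')$ and then to $(\xi',r')$. Passing in the same way from $(0,0)$ to $(0,r)$ and then to $(\xi,r)$ gives
$$\tfrac14\|y\|-\epsilon\|x\|\le F(x)-F(0)\le2\|y\|+\epsilon\|x\|\qquad(x\in U).$$
Hence a step $s$ of the path, from $x$ to $x'$, satisfies $\|y'\|\le8\|y\|+8\epsilon\|x\|+4\epsilon\|s\|$. Since $\|s\|\le\beta(\|y\|+\|y'\|)$ and $4\epsilon\beta\le1/2$, we obtain, when $\xi>0$,

$$\|s\|\le18\beta\|y\|+16\beta\epsilon\|x\|\le50\beta\max\{\|y\|,c\xi\}. \tag{3.6}$$

Suppose that $x_l$ is the first point with $\xi_l\le0$, and let $x_m$ be the last earlier point in $K$. By (3.6),
$$\|x_{m+1}-x_m\|\le50\beta c\,\xi_m,\qquad\|y_{m+1}\|\le51\beta c\,\xi_m.$$

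The points $x_{m+1},\dots,x_{l-1}$, if there are any, lie in $X$. Divide them into stages, beginning a new stage whenever $\|y\|$ falls below half its value at the start of the current stage. Consider a stage that starts with $\|y\|=r$. By Proposition 3.5 it stays within $Cr$ of its first point. By (3.6), the step leaving it has length at most $50\beta(C+1)r$.

The starting values $r$ of the stages sum to at most $102\beta c\,\xi_m$. Therefore
$$\|x_l-x_m\|\le50\beta c\,\xi_m+51\beta(C+1)\cdot102\beta c\,\xi_m<\xi_m,$$
which contradicts $\xi_l\le0$. ∎

To show that the trap is stable, we allow a perturbation of (1.2). Call $q:\mathbb R^n\to\mathbb R$ *admissible* if it is continuous, is $C^1$ away from the origin, and satisfies $\|\nabla q(x)\|\le(1+\|x\|)/2$ for $x\ne0$.

**Theorem 3.7.** *Let $n\ge2$, let $G$ be nonresonant, and fix $\tau$ and $R$. Let $K$ be the cone of Proposition 3.6. For every $L>0$ there is $M_0$ such that the following holds for every $M\ge M_0$ and every admissible $q$.*

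*Every GPS run of reach $R$ on $f=f_M+q$, with any $\Delta_0>0$ and any $x_0\in K$ satisfying $\|x_0\|\le L$, converges to the origin. Moreover, $f$ is $C^1$ near every iterate, and*
$$\|\nabla f(x_k)\|\ge\tfrac12\quad\text{for all }k,\qquad\operatorname{dist}(0,\partial f(0))\ge\tfrac12.$$

*Proof.* Let $M\ge1$. Since $|q(x)-q(0)|\le\|x\|/2+\|x\|^2/4$, we have

$$f(x)-f(0)\ge\tfrac12\|x\|+2\xi+\tfrac34\|x\|^2. \tag{3.7}$$

Also $f(x_0)-f(0)=O(M)$, with a constant depending only on $L$. All iterates therefore lie in a ball $U$ about $0$ of radius $O(\sqrt M)$.

Write $f/M=\Phi(\xi,\|y\|)+\Psi(x)$ with
$$\Phi(\xi,r)=\sqrt{\xi^2/M^2+r^2},\qquad\Psi(x)=\big(\|x+u\|^2+q(x)\big)/M.$$
The Lipschitz constant of $\Psi$ on $U$ is $O(M^{-1/2})$. That of $\Phi$ in $\xi$ is $1/M$, and $1/\sqrt2\le\partial\Phi/\partial r\le1$ for $r>|\xi|/M$. For large $M$, Proposition 3.6 applies and gives $\xi_k>0$ for all $k$.

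At any $x\ne0$ with $\xi\ge0$,
$$x^T\nabla f(x)\ge\|x\|+2\|x\|^2+2\xi-\tfrac12\|x\|(1+\|x\|)\ge\tfrac12\|x\|,$$
so $\|\nabla f(x)\|\ge1/2$. By Theorem 2.1 the run has a refined point, and that point can only be the origin. Thus $f(x_k)\downarrow f(0)$, and (3.7) gives $x_k\to0$.

Finally, $\partial f/\partial\xi\ge-1+2(\xi+1)-(1+\|x\|)/2$ for $x\ne0$. Every limit of gradients at the origin, and hence every element of $\partial f(0)$, has first component at least $1/2$. ∎

**Corollary 3.8.** *Let $n\ge2$. Fix any generating matrix $G$, any $\tau$ and $R$, and a bounded set $B\subset\mathbb R^n$. There is a strongly convex function, real analytic except at one point $p$ that is not its minimizer, on which every GPS run of reach $R$ starting in $B$ converges to $p$.*

*Proof.* Choose an invertible $H$ such that $HG$ is nonresonant, and let $K$ be the cone for $HG$. If $p=-tH^{-1}u$ with $t$ large, then $H(B-p)$ is a bounded subset of $K$. Take $f_M(H(x-p))$ with $M$ large. ∎

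*Remark 3.9.* For fixed $M$, the function $q=f_M\circ H-f_M$ is admissible when $H$ is close to the identity. Indeed, the gradient of the first term of (1.2) is homogeneous of degree zero and continuous on the unit sphere, and the gradient of the second term is affine. Failure on $f_M$ itself therefore persists when $G$ is replaced by any nearby matrix $HG$ and $x_0$ by $Hx_0$. In particular, it occurs for rational matrices.

The constants above come from compactness. For coordinate search in the plane, a direct argument gives numbers.

*Example 3.10.* Let
$$f(a,b)=\sqrt{a^2+10^4(2a-3b)^2}+2\sqrt{1+(a+1)^2}.$$
This function is convex, has bounded level sets, and is analytic except at the origin. Its derivative at the origin in the direction $(-3,-2)$ is $3-3\sqrt2<0$. Use $D=\{\pm e_1,\pm e_2\}$, $\tau=2$, and an empty SEARCH. We claim that every run starting in the cone $|2a-3b|<a/20$, for instance at $(3,2)$, converges to the origin.

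Put $y=2a-3b$, and define the *size* of a step as the absolute change in $y$. A step changes $a$ by at most half its size. The possible sizes are $2\cdot2^i\Delta_0$ and $3\cdot2^i\Delta_0$, $i\in\mathbb Z$. Distinct sizes differ by a factor of at least $4/3$, and the size determines the step up to sign.

Consider an iterate $(a,y)$ in the cone, with $a=t$. The next point satisfies $100|y'|<t+100|y|+(|y|+|y'|)$, so $|y'|<0.062\,t$. We follow the subsequent steps as long as they start from points outside the cone with $a>0$. At such a point the slope of $f$ in $|y|$, with $a$ fixed, is at least $50$, and it grows with $|y|$. With $y$ fixed, $f$ is $3$-Lipschitz in $a$. Any point $(a',y')$ of lower value therefore satisfies

$$|y'|-|y|<0.06\,|a'-a|. \tag{3.8}$$

Call a step a *crossing* if it reverses the sign of $y$. By (3.8), all other steps reduce $|y|$, and a crossing has size less than $2.07|y|$. Let successive crossings have sizes $\ell$ and $\ell'$, and let the steps between them have total size $\mu$, so that $\mu<\ell$. Comparing the point before the first crossing with the point after the second gives
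$$\ell'+\mu-\ell<0.03(\ell+\ell'+\mu).$$
Hence $\ell'<4\ell/3$, and so $\ell'\le\ell$. If $\ell'=\ell$, the two crossings cancel as vectors, and (3.8) gives the impossible inequality $\mu<0.03\mu$. Thus $\ell'\le3\ell/4$.

The total size of these steps, together with the step that left the cone, is less than
$$(0.05+0.062)\,t+(1+8\cdot2.07)\cdot0.062\,t<1.3\,t.$$
So $a$ changes by less than $0.65\,t$ until the next visit to the cone, and it remains positive throughout the run. On $a\ge0$, both $f(x)-f(0)$ and, for $x\neq0$, $x^T\nabla f(x)$ are at least the first square root. Convergence to the origin follows as in Theorem 3.7.

### 3.4. Failure from almost every starting point.

Suppose that a convex function with bounded level sets has only finitely many nonoptimal kinks. By Theorem 2.1, every run that starts below the lowest of their values converges in value to the minimum. Failure from almost every starting point therefore needs infinitely many kinks. A convergent sequence suffices, and one function serves for all $\tau$ and $R$.

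**Theorem 3.11.** *For each $n\ge2$ there is a convex function $f:\mathbb R^n\to\mathbb R$ with the following properties.*

(a) *The level sets of $f$ are bounded, its unique minimizer is $0$, and it is strictly differentiable there. It is $C^\infty$ outside $\{0\}\cup\{\pm u/j:j=1,2,\dots\}$.*

(b) *Take any ordinal GPS method of finite reach with a nonresonant generating matrix, and any $\Delta_0>0$. For Lebesgue almost every $x_0$, we have $\lim_kf(x_k)>\min f$, and every refined point is one of the points $\pm u/j$.*

*Proof.* *Construction.* Let $\rho(\xi)=\kappa e^{-1/\xi^2}\sin(\pi/\xi)$ and $\rho(0)=0$, with $\kappa>0$ so small that $|\rho''|\le1$ on $\mathbb R$. Then $|\rho'(\xi)|\le|\xi|$ and $|\rho(\xi)|\le\xi^2/2$. Set
$$g(x)=\tfrac12\Big(\xi^2+\sqrt{\|y\|^2+\rho(\xi)^2}\Big).$$
This function is convex, because $2g$ is the maximum of the convex functions $\xi^2+t\rho(\xi)+v^Ty$ over $t^2+\|v\|^2\le1$. It is positive except at $0$ and is $C^\infty$ outside the set in (a).

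Let $\psi$ be the convolution of $\max\{1,|t|\}$ with an even mollifier supported in $[-1/2,1/2]$. Then $\psi$ is smooth and convex, equals $1$ for $|t|\le1/2$, equals $|t|$ for $|t|\ge3/2$, and satisfies $\max\{1,|t|\}\le\psi(t)\le1+|t|$.

The function $(a,b)\mapsto b\psi(a/b)$ is convex for $a\ge0$, $b>0$. With $t=a/b$, its partial derivatives are $\psi'(t)$ and $\psi(t)-t\psi'(t)$. Both lie in $[0,1]$, and their sum is at least $1$. It follows that
$$F(x)=g(x)\,\psi\big(\|y\|/g(x)\big),\qquad F(0)=0,$$
is convex and satisfies $\max\{\|y\|,g\}\le F\le\|y\|+g$. Since $\psi$ is constant near $0$, $F$ is smooth outside the set in (a). If $\|y\|\ge5\xi^2$, then $g\le2\|y\|/3$, and so

$$F(x)=\|y\|\qquad\text{whenever }\|y\|\ge5\xi^2. \tag{3.9}$$

Take $f=F^2$. Its Lipschitz constant on a ball about $0$ tends to zero with the radius, and (a) follows. The runs on $f$ and on $F$ are identical.

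*Successful runs avoid the axis.* Let $A$ be the set of starting points for which $f(x_k)\to0$, or equivalently $x_k\to0$. Let $c$ and $\epsilon$ be given by Proposition 3.6. We claim that, for $x_0\in A$,

$$\|y_k\|\ge\tfrac c2|\xi_k|\qquad\text{for all large }k. \tag{3.10}$$

Put $\delta=\epsilon/3$. If (3.10) fails, it fails at an index $k$ from which on all iterates satisfy $|\xi|\le\delta$. Since $F$ is even and $S=-S$, we may assume that $\xi_k>0$. Choose $j$ with $1/j<\xi_k/2$. Then $x_k-u/j\in K$.

Write $F=\Phi(\xi,\|y\|)$. For $|\xi|\le\delta$, the function $\Phi$ is $(3\delta/2)$-Lipschitz in $\xi$. The bounds on the two partial derivatives above give $1/4\le\partial\Phi/\partial r\le2$ for $r>|\rho(\xi)|$. Moreover $\rho(1/j)=0$, so $|\rho(\xi)|\le c(\xi-1/j)$ for $1/j\le\xi\le\delta$. Proposition 3.6, with its origin moved to $u/j$, shows that all later iterates have $\xi>1/j$. This contradicts $x_k\to0$.

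*Their rankings eventually ignore $\xi$.* Let $x_0\in A$. At improving iterations, $\Delta_k\le\|x_{k+1}-x_k\|/\min_{s\in S}\|s\|$ and $\Delta_{k+1}\le\tau^{w^+}\Delta_k$. At all others, $\Delta_{k+1}\le\Delta_k/\tau$. Hence $\Delta_k\to0$.

We claim that, for large $k$, the points of $X_k=x_k+\Delta_k(S\cup\{0\})$ have the same ranking under $F$ as under $\|P\,\cdot\,\|$. Put $L_k=\max\{\|y_k\|,\Delta_k\}$, which tends to $0$. By (3.10), all points of $X_k$ have norm $O(L_k)$. If they all lie in the region of (3.9), the claim is immediate.

Otherwise some $z\in X_k$ has $\|Pz\|=O(L_k^2)$ and $F(z)=O(L_k^2)$. Then $\|y_k\|\le O(L_k^2)+O(\Delta_k)$, so $L_k=O(\Delta_k)$. Since $P$ is injective on $S\cup\{0\}$, every other $z'\in X_k$ satisfies $\|Pz'\|\ge c'\Delta_k$ for large $k$, with a fixed $c'>0$. These other points lie in the region of (3.9), and $z$ is strictly best in both rankings. This proves the claim.

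*Counting.* For each $x_0\in A$, choose an index $N$ from which the last claim holds. Label $x_0$ by $N$ and the rankings at iterations $0,\dots,N-1$. There are only countably many labels.

Suppose that $x_0$ and $x_0+tu$ belong to $A$ and have the same label. By induction, their runs have the same rankings, steps, and mesh sizes at every iteration. Before iteration $N$ this follows from the label and ordinality. From iteration $N$ on, the ranking depends only on $y_k$ and $\Delta_k$, which the runs share. The iterates thus always differ by $tu$. Both runs converge to $0$, so $t=0$.

Hence $A$ meets each line parallel to $u$ in a countable set. Each $x_k$ is a Borel function of $x_0$, so $A$ is a Borel set, and it is null by Fubini's theorem.

For $x_0\notin A$, a refined point has positive value and is not a minimizer. By Theorem 2.1 and convexity, it must be one of the points $\pm u/j$. ∎

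**Corollary 3.12.** *After one fixed linear change of variables in $f$, Theorem 3.11(b) holds for almost every generating matrix and also for every generating matrix with algebraic entries, including that of coordinate search.*

*Proof.* Replace $f$ by $f\circ H$, where $H$ has algebraically independent entries. The matrix $HG$ is nonresonant for almost every $G$. If $G$ is nonsingular with algebraic entries, the entries of $HG$ are algebraically independent, because $H=(HG)G^{-1}$. ∎

For finite convex functions with bounded level sets in dimension $n\ge2$, the results give the following hierarchy.

(i) With no nonoptimal kink, every GPS run converges in value to the minimum, by [4].

(ii) With one kink, all runs of a given method of finite reach can fail from any prescribed bounded set of starting points.

(iii) With finitely many nonoptimal kinks, all runs starting sufficiently near a minimizer succeed.

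(iv) With a convergent sequence of kinks, ordinal methods of finite reach can fail from almost every starting point, even though the objective is strictly differentiable at its minimizer.

## 4. Concluding remarks.

The analysis in [4] asks for smoothness only at a refined point. That requirement can be relaxed to (3.1) and, in the sense of Theorem 3.1, no further. It cannot be replaced by a bound on the size of the nonsmooth set, since one point is already too many. Choosing the starting point or the mesh at random does not remove it either. In Theorem 3.7, the theorem of Audet and Dennis is in fact what identifies the limit: it excludes every smooth point of the half-space, and only the kink remains.

The examples have limitations. Some restriction on the SEARCH is necessary, because a SEARCH that tests every mesh point in a large fixed ball would find values arbitrarily close to the minimum. We have not determined how far the ordinality assumption in Theorem 3.11 can be relaxed. Finally, apart from Example 3.10, our proofs give no numerical value for the anisotropy $M$. It would be useful to know how the least trapping value of $M$ depends on the dimension and the reach.
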